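# ALSO-X♮ and ALSO-X##: Optimal Convex Improvements of ALSO-X and ALSO-X# for Wasserstein Ambiguity Sets of Every Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** ALSO-X and ALSO-X# approximate a distributionally robust chance constrained program (DRCCP) by minimizing a convex loss under an objective bound and testing the minimizer for feasibility. Jiang and Xie proved that ALSO-X# is better than ALSO-X under the type $\infty$-Wasserstein ambiguity set if the lower-level ALSO-X has a unique solution. They also observed that this comparison fails for finite type $q$. For every $q\in[1,\infty]$, we construct a method, ALSO-X♮, that is better than ALSO-X without any uniqueness assumption and equals ALSO-X# when $q=\infty$. A second method, ALSO-X##, is better than both ALSO-X# and the conditional value-at-risk (CVaR) approximation. Both methods are optimal: each is better than every convex lower-level rule that always improves on its predecessor. For finite $q$, no convex rule improves on ALSO-X and the CVaR approximation simultaneously, so two methods are necessary. The results for finite $q$ use the standard common-norm condition. Without it, we still obtain improvements of ALSO-X and ALSO-X#.

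## 1 Introduction

A distributionally robust chance constrained program (DRCCP) is the problem

$$
v^*=\min_{\boldsymbol x\in\mathcal X}\Big\{\boldsymbol c^\top\boldsymbol x:\ \inf_{\mathbb P\in\mathcal P}\mathbb P\{g(\boldsymbol x,\tilde{\boldsymbol\xi})\le0\}\ge1-\varepsilon\Big\},\qquad g(\boldsymbol x,\boldsymbol\xi)=\max_{i\in[I]}\{\boldsymbol a_i(\boldsymbol x)^\top\boldsymbol\xi-b_i(\boldsymbol x)\}. \tag{1}
$$

Here $\varepsilon\in(0,1)$ is the risk level, $\mathcal P$ is a family of distributions, and the maps $\boldsymbol a_i:\mathbb R^n\to\mathbb R^m$ and $b_i:\mathbb R^n\to\mathbb R$ are affine. The deterministic set $\mathcal X$ need not be convex. The DRCCP is *single* if $I=1$ and *joint* otherwise. We call a decision *feasible* if it satisfies the chance constraint in (1).

### 1.1 Wasserstein Ambiguity Set

Fix a norm on $\mathbb R^m$ with dual norm $\|\cdot\|_*$, a radius $\theta\ge0$, and a reference random vector $\tilde{\boldsymbol\zeta}$. For $q\in[1,\infty]$, the type $q$-Wasserstein ambiguity set $\mathcal P=\mathcal P_q$ consists of the laws of all $\tilde{\boldsymbol\xi}$ that can be coupled with $\tilde{\boldsymbol\zeta}$ so that $\|\tilde{\boldsymbol\xi}-\tilde{\boldsymbol\zeta}\|$ has $L^q$-norm at most $\theta$. A regular chance constrained program ($\theta=0$) is treated as a case of $q=\infty$. We use two assumptions.

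- **A1.** The distributions may be supported anywhere in $\mathbb R^m$, and $\mathbb E\|\tilde{\boldsymbol\zeta}\|<\infty$. Each lower-level problem below attains its minimum whenever its domain is nonempty, as it does when $\mathcal X$ is compact.
- **A2.** If $q<\infty$, then $\theta>0$ and $\|\boldsymbol a_i(\boldsymbol x)\|_*=\|\boldsymbol a_1(\boldsymbol x)\|_*$ for all $i\in[I]$ and $\boldsymbol x\in\mathcal X$.

Assumption A2 is the usual condition for exact reformulations [8, 11, 12]. It covers all single DRCCPs, joint DRCCPs with a common coefficient vector, and right-hand side uncertainty with normalized rows. It imposes nothing when $q=\infty$, and Section 5 drops it.

### 1.2 Relevant Literature

The classical convex inner approximation of a chance constraint uses CVaR [9, 10]. ALSO-X originated in [1], and Jiang and Xie [7] showed that it is better than the CVaR approximation when $\mathcal X$ is convex and $q=\infty$. For $q=1$, Chen, Kuhn and Wiesemann [4] showed that these two methods are incomparable.

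The closest work is Jiang and Xie [8], which introduces ALSO-X# and proves that it is always better than the CVaR approximation. Its main result [8, theorem 1] states that ALSO-X# is better than ALSO-X if $q=\infty$ and the lower-level ALSO-X has a unique solution whenever its optimal value is positive. Example 3 of [8] shows what can go wrong under ties, and example 6 shows that the comparison fails for $q=1$.

More recent methods are iterative. Chen and Jiang [3] tighten the CVaR approximation by scaling scenarios. Wang, Jiang and Shen [11] develop a sequential convex approximation for $q=1$ that, suitably initialized, is better than the CVaR approximation; they show that it is incomparable with ALSO-X#. We know of no earlier lower-level loss that provably improves on ALSO-X or ALSO-X# for finite $q$, and of no optimality theorem for such losses.

Several ingredients below are borrowed. Lemma 1 restates known reformulations [5, 7, 8, 12], and (9) is a case of Wasserstein duality [2, 6]. The inflated radius in (6) appears, for $q=1$, in Xie's outer approximation [12]. The splitting of the tail in Step II of Lemma 3 is the one behind the difference-of-convex reformulation in [11].

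### 1.3 Contributions

1. We extend [8, theorem 1] to all $q\in[1,\infty]$ and remove its uniqueness assumption. For finite $q$ we also improve ALSO-X# itself (Theorem 1).
2. We prove that both improvements are the best possible among convex lower-level rules (Theorem 2). For $q=\infty$, this shows that ALSO-X# is optimal.
3. For finite $q$, we prove that no convex rule improves on both ALSO-X and the CVaR approximation (Theorem 3).
4. We improve ALSO-X and ALSO-X# for joint DRCCPs that violate A2 (Theorem 4).

**Organization.** Section 2 defines the methods, Section 3 compares them with their predecessors, and Section 4 proves their optimality. Section 5 treats unequal norms, and Section 6 concludes. The remaining proofs are in Appendix A.

**Notation.** Let $y_+=\max\{y,0\}$, $y_-=\max\{-y,0\}$, $0^0=1$, and $\rho=\varepsilon^{-1/q}$. Random variables, including $\tilde{\boldsymbol\zeta}$, are realized on $\Omega=[0,1]$ with Lebesgue measure, and $\mathcal W$ is the set of those with values in $[0,1]$. For an integrable $z$, let $Q_z(\tau)=\inf\{y:\mathbb P\{z>y\}\le\tau\}$ and

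$$
T_z(\alpha)=\int_0^\alpha Q_z(\tau)\,d\tau=\max\{\mathbb E[wz]:w\in\mathcal W,\ \mathbb Ew=\alpha\}.
$$

The maximum is attained by the indicator of an event, which we call a *top $\alpha$-set* of $z$. The function $T_z$ is concave, has right derivative $Q_z$, and has maximum $\mathbb Ez_+$. Also, $T_z(\varepsilon)=\varepsilon\,\mathrm{CVaR}_{1-\varepsilon}(z)$.

## 2 ALSO-X♮ and ALSO-X##

We first put the known approximations in a common form and then define the new ones.

### 2.1 State-of-the-art Convex Approximations

Given a loss $L$ and an objective bound $t$, the lower-level problem is

$$
\min\{L(\boldsymbol x):\boldsymbol x\in\mathcal X,\ \boldsymbol c^\top\boldsymbol x\le t\}.
$$

We call its minimizers *$L$-solutions*. The upper-level problem seeks the least $t$ at which the solution is feasible. Since solutions need not be unique, there are two values:

$$
\underline v^L=\inf\{t:\text{some $L$-solution is feasible}\},\qquad 
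\overline v^L=\inf\{t:\text{$L$-solutions exist and all are feasible}\}.
$$

Clearly $v^*\le\underline v^L\le\overline v^L$.

**Definition 1.** A loss $L$ is *better than* a loss $K$ if the following hold at every $t$. If some $K$-solution is feasible, then some $L$-solution is feasible. If all $K$-solutions are feasible, then all $L$-solutions are feasible.

In that case $\underline v^L\le\underline v^K$ and $\overline v^L\le\overline v^K$. As in [8], "better" allows equality.

ALSO-X and ALSO-X# use, respectively, the losses

$$
H(\boldsymbol x)=\sup_{\mathbb P\in\mathcal P_q}\mathbb E_{\mathbb P}\big[g(\boldsymbol x,\tilde{\boldsymbol\xi})_+\big],\qquad 
C(\boldsymbol x)=\min_{\beta\le0}\Big\{\varepsilon\beta+\sup_{\mathbb P\in\mathcal P_q}\mathbb E_{\mathbb P}\big[(g(\boldsymbol x,\tilde{\boldsymbol\xi})-\beta)_+\big]\Big\}. \tag{2}
$$

The CVaR approximation requires the worst-case $\mathrm{CVaR}_{1-\varepsilon}$ of $g(\boldsymbol x,\tilde{\boldsymbol\xi})$ to be nonpositive. We denote its value by $v^{\mathrm{CVaR}}$.

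All three methods depend on $\boldsymbol x$ only through a *pair* $p=(z,u)$, consisting of an integrable random variable and a nonnegative number:

$$
(z,u)=\begin{cases}\big(g(\boldsymbol x,\tilde{\boldsymbol\zeta}),\ \theta\|\boldsymbol a_1(\boldsymbol x)\|_*\big),&q<\infty,\\[2pt] \big(\max_{i}\{\boldsymbol a_i(\boldsymbol x)^\top\tilde{\boldsymbol\zeta}-b_i(\boldsymbol x)+\theta\|\boldsymbol a_i(\boldsymbol x)\|_*\},\ 0\big),&q=\infty.\end{cases} \tag{3}
$$

When $q=\infty$, all pairs have $u=0$. Define

$$
f_p(\alpha)=T_z(\alpha)+u\alpha^{1-1/q},\qquad H_\alpha(p)=\max_{\alpha'\in[\alpha,1]}f_p(\alpha'), \tag{4}
$$

$$
J_z(\alpha)=\int_0^\alpha\big(Q_z(\tau)_-\big)^q\,d\tau,\qquad \mathcal F=\{(z,u):Q_z(\varepsilon)\le0,\ J_z(\varepsilon)\ge u^q\}, \tag{5}
$$

where the condition on $J_z$ is omitted if $q=\infty$. The function $f_p$ is continuous and concave, and $\mathcal F$ is a cone.

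**Lemma 1.** *Let $p$ be the pair of $\boldsymbol x\in\mathcal X$.*

*(i) The decision $\boldsymbol x$ is feasible if and only if $p\in\mathcal F$.*

*(ii) $H(\boldsymbol x)=H_0(p)$ and $C(\boldsymbol x)=H_\varepsilon(p)$. The CVaR constraint is $f_p(\varepsilon)\le0$.*

*(iii) Every pair $p=(z,u)\in\mathcal F$ has $Q_z(\varepsilon)\le-\rho u$, and every pair $p\notin\mathcal F$ has $f_p(\varepsilon)>0$.*

*Proof.* See Appendix A.1. ∎

From now on we regard losses as functions of pairs.

### 2.2 What Are ALSO-X♮ and ALSO-X##?

Both methods keep the upper-level problem and change only the loss. **ALSO-X##** uses

$$
S(z,u)=\max_{\alpha\in[\varepsilon,1]}\{T_z(\alpha)+\alpha\rho u\}=\min_{\beta\le0}\big\{\varepsilon\beta+\mathbb E(z+\rho u-\beta)_+\big\}. \tag{6}
$$

This is the loss that ALSO-X# would use for a type $\infty$ ambiguity set of radius $\theta\varepsilon^{-1/q}$. Feasibility is still tested against $\mathcal P_q$.

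**ALSO-X♮** uses a loss $R$. At the two ends of the range of $q$,

$$
R(z,u)=S(z,u)+u,\qquad q\in\{1,\infty\}. \tag{7}
$$

Thus $R=S=C$ for $q=\infty$, while for $q=1$,

$$
R=\theta\|\boldsymbol a_1(\boldsymbol x)\|_*+\min_{\beta\le0}\Big\{\varepsilon\beta+\mathbb E\Big(g(\boldsymbol x,\tilde{\boldsymbol\zeta})+\frac\theta\varepsilon\|\boldsymbol a_1(\boldsymbol x)\|_*-\beta\Big)_+\Big\}.
$$

For $1<q<\infty$, introduce the constants

$$
\kappa=\frac{(q-1)^{q-1}}{q^q},\qquad \alpha_q=\frac{\varepsilon}{1+(q/(q-1))^q},\qquad s_q=\Big(1-\frac1q\Big)\alpha_q^{-1/q}.
$$

They satisfy $(\varepsilon-\alpha_q)s_q^q=1$. By differentiation,

$$
\alpha^{1-1/q}=\inf_{s>0}\{\kappa s^{1-q}+\alpha s\}, \tag{8}
$$

with minimizer $s=(1-1/q)\alpha^{-1/q}$ when $\alpha>0$. Substituting (8) in (4) and applying the minimax theorem gives

$$
H(z,1)=\inf_{s>0}\{\kappa s^{1-q}+\mathbb E(z+s)_+\}. \tag{9}
$$

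For $0\le\nu<\varepsilon$, $s>0$ and $w\in\mathcal W$, let

$$
e(\nu,s)=\min\{e\ge0:\nu s^q+(\varepsilon-\nu)(s+e)^q\ge1\},\qquad W_w(\nu)=\mathbb Ew-T_w(\nu)\ge0.
$$

We then define

$$
\begin{aligned}
\psi(w)&=\inf_{0\le\nu<\varepsilon,\ s>0}\big\{\kappa s^{1-q}+s\,\mathbb Ew+e(\nu,s)W_w(\nu)\big\},\\
R(z,u)&=\sup\big\{\mathbb E[wz]+u\psi(w):w\in\mathcal W,\ \mathbb Ew\ge\alpha_q\big\}.
\end{aligned} \tag{10}
$$

The proofs will show that $\psi(w)$ is the largest $\gamma$ such that $\mathbb E[wz]+\gamma u\le H(z,u)$ on $\mathcal F$.

For every $q$, the losses $R$ and $S$ are finite, sublinear and nondecreasing in $(z,u)$, so they are convex in $\boldsymbol x$. The lower-level problems for (6) and (7) are no larger than that of ALSO-X#. Proposition 1 gives a finite formulation for (10).

## 3 ALSO-X♮ Is Better Than ALSO-X, and ALSO-X## Is Better Than ALSO-X#

This section proves the main comparison and shows that it can be strict.

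**Theorem 1.** *Suppose that A1 and A2 hold, and let $q\in[1,\infty]$.*

*(i) ALSO-X♮ is better than ALSO-X. In particular, $\underline v^R\le\underline v^H$ and $\overline v^R\le\overline v^H$.*

*(ii) ALSO-X## is better than ALSO-X#, and $\overline v^S\le v^{\mathrm{CVaR}}$.*

*(iii) If $q=1$ and $\boldsymbol a_1(\boldsymbol x)\ne\boldsymbol0$ on $\mathcal X$, then $\overline v^R\le\underline v^H$.*

The proof uses two lemmas. The first is the familiar exchange argument from penalty methods.

**Lemma 2.** *Suppose that*

$$
L\le K\ \text{ at feasible points},\qquad L\ge K\ \text{ at infeasible points}. \tag{11}
$$

*Then $L$ is better than $K$. If the second inequality is always strict, then $\overline v^L\le\underline v^K$.*

*Proof.* Fix $t$, and let $\boldsymbol x$ be a feasible $K$-solution. If all $L$-solutions are feasible, there is nothing to prove. Otherwise let $\boldsymbol y$ be an infeasible one. Then

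$$
L(\boldsymbol x)\le K(\boldsymbol x)\le K(\boldsymbol y)\le L(\boldsymbol y)\le L(\boldsymbol x),
$$

so equality holds throughout. Hence $\boldsymbol x$ is a feasible $L$-solution, which gives the first implication in Definition 1. Likewise $\boldsymbol y$ is an infeasible $K$-solution, which gives the second. Finally, $L(\boldsymbol y)=K(\boldsymbol y)$ is impossible in the strict case. ∎

**Lemma 3.** *Condition (11) holds on all pairs for $(K,L)=(C,S)$ and for $(K,L)=(H,R)$. Moreover, $S(p)=C(p)=f_p(\varepsilon)$ on $\mathcal F$. If $q=1$, then $R>H$ at every infeasible pair with $u>0$.*

*Proof.* Let $p=(z,u)$. There are four steps.

**Step I: the losses $C$ and $S$.** For $\alpha\ge\varepsilon$ we have $\alpha\rho\ge\alpha^{1-1/q}$, with equality at $\alpha=\varepsilon$. Hence $S(p)\ge C(p)\ge f_p(\varepsilon)$. If $p\in\mathcal F$, Lemma 1(iii) shows that the concave function maximized in (6) has nonpositive right derivative at $\varepsilon$. Then $S(p)=f_p(\varepsilon)$.

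**Step II: the losses $H$ and $R$ for $q\in\{1,\infty\}$.** If $q=\infty$, then $R=H_\varepsilon\le H$. For $p\notin\mathcal F$, the function $T_z$ attains its maximum at $\mathbb P\{z>0\}>\varepsilon$, so $R(p)=H(p)$.

If $q=1$, then $H(p)=\mathbb Ez_++u$. For $\alpha=\max\{\varepsilon,\mathbb P\{z>0\}\}$ we have $T_z(\alpha)=\mathbb Ez_+-J_z(\varepsilon)$ and $\alpha\rho\ge1$. Therefore

$$
R(p)\ge H(p)+u-J_z(\varepsilon).
$$

On $\mathcal F$ this is an equality by Step I, and $u\le J_z(\varepsilon)$. Outside $\mathcal F$, either $J_z(\varepsilon)<u$, or $Q_z(\varepsilon)>0$ and $J_z(\varepsilon)=0$. Both claims for $q=1$ follow.

**Step III: infeasible pairs for $1<q<\infty$.** By (8), $\psi(w)\ge(\mathbb Ew)^{1-1/q}$, so $R\ge H_{\alpha_q}$ everywhere. Since $Q_z$ is nonincreasing and $(\varepsilon-\alpha_q)s_q^q=1$,

$$
Q_z(\alpha_q)+s_qu\le0\quad\Longrightarrow\quad p\in\mathcal F. \tag{12}
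$$

The quantity on the left is the right derivative of $f_p$ at $\alpha_q$. It is therefore positive when $p\notin\mathcal F$, and then $H(p)=H_{\alpha_q}(p)\le R(p)$.

**Step IV: feasible pairs for $1<q<\infty$.** We show that

$$
\mathbb E[wz]+u\psi(w)\le H(z,u)\qquad\text{for all }(z,u)\in\mathcal F,\ w\in\mathcal W. \tag{13}
$$

This is clear for $u=0$, so by homogeneity assume $u=1$. Fix $s>0$ and put $d=\max\{-z,s\}$. We claim that

$$
\mu:=\inf_{0\le\nu<\varepsilon}e(\nu,s)W_w(\nu)\le\mathbb E[w(d-s)]. \tag{14}
$$

If $\varepsilon s^q\ge1$, then $\mu=0$ and (14) holds. Otherwise $e(\nu,s)>0$ for all $\nu$. Set

$$
\nu_y=\mathbb P\{d\le y\},\qquad Y=\{y>s:\nu_y<\varepsilon\},\qquad \Lambda=\int_Y\frac{dy}{e(\nu_y,s)}.
$$

The layer-cake formula gives

$$
\mathbb E[w(d-s)]=\int_s^\infty\mathbb E\big[w\mathbf 1_{\{d>y\}}\big]dy\ge\int_YW_w(\nu_y)\,dy\ge\mu\Lambda .
$$

It suffices to prove $\Lambda\ge1$, so suppose that $\Lambda<1$. The increasing rearrangement of $d$ is $d^\uparrow=\max\{-Q_z,s\}$. For almost every $\tau\in(0,\varepsilon)$,

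$$
d^\uparrow(\tau)=s+\int_Y\mathbf 1_{\{\tau>\nu_y\}}dy=(1-\Lambda)s+\int_Y\Big(s+e(\nu_y,s)\mathbf 1_{\{\tau>\nu_y\}}\Big)\frac{dy}{e(\nu_y,s)}.
$$

By the definition of $e$, each function of $\tau$ in the large parentheses has norm one in $L^q(0,\varepsilon)$. The constant $s$ has norm less than one. Minkowski's inequality then shows that $d^\uparrow$ has norm less than one. This contradicts $d^\uparrow\ge(Q_z)_-$ and $J_z(\varepsilon)\ge1$, and proves (14).

Since $z+d=(z+s)_+$, inequality (14) yields

$$
\mathbb E[wz]+\psi(w)\le\kappa s^{1-q}+\mathbb E[w(z+d)]\le\kappa s^{1-q}+\mathbb E(z+s)_+.
$$

Taking the infimum over $s$ and using (9) proves (13). Hence $R\le H$ on $\mathcal F$. ∎

*Proof of Theorem 1.* Lemmas 2 and 3 give every claim except the comparison with CVaR. Let $\boldsymbol x\in\mathcal X$ satisfy the CVaR constraint, and take $t=\boldsymbol c^\top\boldsymbol x$. By Lemmas 1 and 3, $\boldsymbol x$ is feasible and $S(\boldsymbol x)\le0$. Every infeasible pair $p$ has $S(p)\ge f_p(\varepsilon)>0$. Thus all $S$-solutions at $t$ are feasible. ∎

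Three remarks clarify the scope of Theorem 1.

1. It contains [8, theorem 1]. Let $q=\infty$, so that $R=C$. If the lower-level ALSO-X has value zero, all its solutions are feasible. If its solution is unique whenever the value is positive, then $\underline v^H=\overline v^H$, and part (i) gives $\overline v^C\le\underline v^H$.
2. Example 3 of [8] breaks ties favorably for ALSO-X and unfavorably for ALSO-X#, so it is consistent with part (i). Part (iii) says that, for $q=1$, ALSO-X♮ wins even under this unequal treatment.
3. For $1<q<\infty$, Steps III and IV show that every loss between $H_{\alpha_q}$ and $R$ is better than $H$. In particular, ALSO-X# becomes better than ALSO-X once $\varepsilon$ is replaced by $\alpha_q$ in its lower level. For example, $\alpha_2=\varepsilon/5$.

The last remark lets us discretize (10) while keeping the comparison exact.

**Proposition 1.** *Fix $1<q<\infty$, and let $0<\eta\le\alpha_q^{1-1/q}$. There is a loss $R_\eta$ that is convex in $\boldsymbol x$, is better than $H$, and satisfies $R-\eta u\le R_\eta\le R$. For a reference distribution with $N$ scenarios, $R_\eta$ is the maximum of $H_{\alpha_q}$ and the value of a linear program of size polynomial in $N$, $1/\varepsilon$ and $1/\eta$.*

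*Proof.* See Appendix A.2. ∎

The next construction is used in the examples and in Section 4. Let $\mathcal V$ be the convex cone of pairs $(z,u)$ in which $z$ takes finitely many values, with $u>0$ if $q<\infty$ and $u=0$ if $q=\infty$. Any two pairs $(z,u),(z',u')\in\mathcal V$ arise from a single DRCCP, which we call their *two-point instance*. Take $\mathcal X=\{(1,0),(0,1)\}$, $\boldsymbol c=\boldsymbol0$, $b_1=0$, $\theta=1$, the Euclidean norm, and

$$
\begin{aligned}
&\boldsymbol a_1(\boldsymbol x)=(ux_1,u'x_2),&&\tilde{\boldsymbol\zeta}=(z/u,\ z'/u')&&\text{if }q<\infty,\\
&\boldsymbol a_1(\boldsymbol x)=\boldsymbol x,&&\tilde{\boldsymbol\zeta}=(z-1,\ z'-1)&&\text{if }q=\infty.
\end{aligned}
$$

**Example 1.** Let $q<\infty$ and $\varepsilon\in(0,1)$ be arbitrary. The pair $p'=(0,1)$ is infeasible, with $H(p')=C(p')=1$ and $S(p')=\rho>1$. Also $R(p')\ge\rho$. This is clear for $q=1$. For $q>1$, take $w=1$ in (10) and write $e=e(\nu,s)$. Since $s+e\ge\rho$, identity (8) gives

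$$
\kappa s^{1-q}+s+(1-\nu)e\ge(\kappa s^{1-q}+\varepsilon s)+(1-\varepsilon)(s+e)\ge\varepsilon\rho+(1-\varepsilon)\rho=\rho.
$$

Choose $h\in(1,\rho)$. Let $z=2h/\varepsilon$ on an event of probability $\varepsilon/2$, and $z=-(2/\varepsilon)^{1/q}u$ elsewhere. Then $p=(z,u)$ is feasible, and $C(p)$ and $H(p)$ tend to $h$ as $u\downarrow0$. For small $u>0$,

$$
1<f_p(\varepsilon)=S(p)=C(p)\le H(p)<\rho,\qquad R(p)\le H(p).
$$

On the two-point instance of $p$ and $p'$, both new methods are exact. ALSO-X, ALSO-X# and the CVaR approximation find no feasible solution. ⋄

A strict improvement over all three methods also occurs for convex $\mathcal X$.

**Example 2.** Let $q=1$, $\varepsilon=1/2$, $\theta=1$ and $\|\cdot\|_*=\|\cdot\|_1$. Minimize $x$ over $\mathcal X=[0,1]$ with $I=1$, $\boldsymbol a_1(x)=(3-3x,\,x)$ and $b_1=8$. Let $\tilde{\boldsymbol\zeta}$ equal $(8/3,20)$ with probability $1/4$ and $(0,0)$ otherwise. Then $z$ equals $12x$ or $-8$, and $u=3-2x$. Since $J_z(1/2)=2$, the feasible set is $[1/2,1]$. Direct evaluation gives

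$$
H=3+x,\qquad C=f_p(\varepsilon)=1+x,\qquad R=4-x.
$$

The CVaR approximation is infeasible, and ALSO-X and ALSO-X# return $x=0$ for every $t\ge0$. ALSO-X♮ returns $x=\min\{t,1\}$, so $\overline v^R=v^*=1/2$. ⋄

## 4 Optimality: No Convex Rule Does Better

We now ask whether another lower-level loss could improve on Theorem 1.

### 4.1 ALSO-X♮ and ALSO-X## Are Optimal

A *rule* is a function $M:\mathcal V\to\mathbb R$, which may depend on $q$ and $\varepsilon$. Through (3), it supplies a loss for every instance whose pairs lie in $\mathcal V$. These include all instances with a finitely supported reference distribution, provided $\boldsymbol a_1\ne\boldsymbol0$ on $\mathcal X$ when $q<\infty$. A rule need not be homogeneous, monotone or efficiently computable.

We say that $M$ *preserves* $K$ if

$$
K(p)<K(p')\ \Longrightarrow\ M(p)<M(p')\qquad\text{for all }p\in\mathcal V\cap\mathcal F,\ p'\in\mathcal V\setminus\mathcal F.
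$$

Any rule that is better than $K$ on all two-point instances preserves $K$.

**Theorem 2.** *Let $q\in[1,\infty]$, and let $(K,L)$ be $(H,R)$ or $(C,S)$. If a quasiconvex rule $M$ preserves $K$, then*

$$
M(p)\le M(p')\ \Longrightarrow\ L(p)\le L(p')\qquad\text{for all }p\in\mathcal V\cap\mathcal F,\ p'\in\mathcal V\setminus\mathcal F. \tag{15}
$$

*Consequently, $\underline v^L\le\underline v^M$ on every instance that satisfies A1 and A2 and has its pairs in $\mathcal V$. If $M$ is convex, then $L$ is better than $M$ on every such instance.*

The proof rests on two lemmas, in which $(K,L)$ is as in the theorem. The first limits how high a convex rule can be at infeasible points. The second limits how low it can be at feasible points.

**Lemma 4.** *Let $p'\in\mathcal V\setminus\mathcal F$ and $h>L(p')$. Then $p'$ is a convex combination of finitely many pairs $p_i\in\mathcal V\cap\mathcal F$ with $K(p_i)<h$.*

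**Lemma 5.** *Let $p\in\mathcal V\cap\mathcal F$ and $h<L(p)$. There are a linear functional $\ell\le L$ and a pair $p_0\in\mathcal V\setminus\mathcal F$ such that $\ell(p)>h$ and $\ell(p_0)=L(p_0)$.*

*Proof.* See Appendices A.3 and A.4. ∎

*Proof of Theorem 2.* By Lemmas 1 and 3, $L\ge K>0$ outside $\mathcal F$.

**Step I: implication (15).** Suppose that $L(p)>L(p')$. Apply Lemma 5 with $h=L(p')$, and rescale $p_0$ so that

$$
L(p')<L(p_0)=\ell(p_0)<\ell(p).
$$

Along the segment from $p_0$ to $p$, the functional $\ell$ is strictly increasing. The quantile function varies continuously in the supremum norm along this segment, so its feasible points form a closed set. Let $\bar p\ne p_0$ be the first of them. Lemma 3 gives

$$
K(\bar p)\ge L(\bar p)\ge\ell(\bar p)>L(p_0).
$$

By continuity, there is an infeasible $p''$ between $p_0$ and $\bar p$ with $K(p'')>L(p_0)>L(p')$.

By Lemma 4, both $p_0$ and $p'$ are convex combinations of feasible pairs $p_i$ with $K(p_i)<K(p'')$. Since $M$ preserves $K$, each of these has $M(p_i)<M(p'')$. Quasiconvexity now gives

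$$
M(p_0)<M(p''),\qquad M(p')<M(p''),\qquad M(p'')\le\max\{M(p_0),M(p)\}.
$$

Hence $M(p)\ge M(p'')>M(p')$, which proves (15).

**Step II: the consequences.** Fix $t$. Let $p$ be the pair of a feasible $M$-solution, and suppose that $p'$ is the pair of an infeasible $L$-solution. Then $M(p)\le M(p')$, so (15) shows that the feasible $M$-solution is also an $L$-solution. This gives the first implication of Definition 1, and hence $\underline v^L\le\underline v^M$.

Suppose in addition that $M$ is convex and all $M$-solutions are feasible. Then $M(p)<M(p')$. A finite convex function is continuous on an open ray, so $M((1+\eta)p)<M(p')$ for some $\eta>0$. By (15), $(1+\eta)L(p)\le L(p')$. Since $L(p')>0$, we get $L(p)<L(p')$, contrary to the choice of $p'$. Thus all $L$-solutions are feasible. ∎

### 4.2 Two Methods Are Necessary for Finite $q$

For $q=\infty$, one loss improves on both ALSO-X and the CVaR approximation. This is the only type for which that is possible.

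**Theorem 3.** *Let $q<\infty$. There is a two-point instance on which the CVaR approximation is exact, while no quasiconvex rule that preserves $H$ finds a feasible solution.*

*Proof.* The pair $p=(-\rho,1)$ has $f_p(\varepsilon)=0$, so it satisfies the CVaR constraint. If $q=1$, then $R(p)=1$. If $q>1$, then

$$
R(p)\ge f_p(\alpha_q)=\alpha_q\big(\alpha_q^{-1/q}-\varepsilon^{-1/q}\big)>0.
$$

For small $\eta>0$, the infeasible pair $p'=(0,\eta)$ therefore satisfies $R(p')=\eta R(0,1)<R(p)$. By (15), every rule $M$ under consideration has $M(p')<M(p)$. ∎

### 4.3 Summary of Comparisons

| | $q=1$ | $1<q<\infty$ | $q=\infty$ |
|---|---|---|---|
| Best convex rule improving ALSO-X | $S+u$ | $R$ in (10) | ALSO-X# |
| Best convex rule improving ALSO-X# | $S$ | $S$ | ALSO-X# |
| Can one convex rule improve both ALSO-X and CVaR? | No | No | Yes |

## 5 Extensions: Joint DRCCPs with Unequal Norms

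Let $q<\infty$ and $\theta>0$, and drop A2. The losses $H$ and $C$ are still defined by (2). Put

$$
\hat z(\boldsymbol x)=\max_{i\in[I]}\big\{\boldsymbol a_i(\boldsymbol x)^\top\tilde{\boldsymbol\zeta}-b_i(\boldsymbol x)+\theta\rho\|\boldsymbol a_i(\boldsymbol x)\|_*\big\},\qquad 
\hat S(\boldsymbol x)=\min_{\beta\le0}\big\{\varepsilon\beta+\mathbb E(\hat z(\boldsymbol x)-\beta)_+\big\}.
$$

**Theorem 4.** *Under A1, the convex loss $\max\{H,\hat S\}$ is better than $H$, and the convex loss $\max\{C,\hat S\}$ is better than $C$.*

*Proof.* Since $C\le H$, Lemma 2 reduces the claim to $\hat S(\boldsymbol x)\le C(\boldsymbol x)$ for feasible $\boldsymbol x$. Choose unit vectors $\boldsymbol d_i$ with $\boldsymbol a_i(\boldsymbol x)^\top\boldsymbol d_i=\|\boldsymbol a_i(\boldsymbol x)\|_*$.

We first show that $\mathbb P\{\hat z>0\}\le\varepsilon$. Otherwise, the probability still exceeds $\varepsilon$ when $\rho$ is replaced by some $\rho'\in(0,\rho)$. Take a subevent with probability in $(\varepsilon,(\rho')^{-q}]$, and on it move $\tilde{\boldsymbol\zeta}$ by $\theta\rho'\boldsymbol d_i$, where $i$ is the first maximizing index. The resulting law lies in $\mathcal P_q$ and has violation probability above $\varepsilon$, a contradiction. It follows that $\hat S(\boldsymbol x)=T_{\hat z}(\varepsilon)$.

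Now make the corresponding move of length $\theta\rho$ on a top $\varepsilon$-set $A$ of $\hat z$. The resulting $\tilde{\boldsymbol\xi}$ has its law in $\mathcal P_q$, and $g(\boldsymbol x,\tilde{\boldsymbol\xi})\ge\hat z$ on $A$. For every $\beta\le0$,

$$
\varepsilon\beta+\mathbb E\big(g(\boldsymbol x,\tilde{\boldsymbol\xi})-\beta\big)_+\ge\varepsilon\beta+\mathbb E[(\hat z-\beta)\mathbf 1_A]=T_{\hat z}(\varepsilon).
$$

Hence $C(\boldsymbol x)\ge\hat S(\boldsymbol x)$. ∎

Under A2 we have $\hat S=S$, so Example 1 shows that both improvements can be strict for every finite $q$. We do not claim that they are optimal.

## 6 Conclusion

For every Wasserstein type, ALSO-X and ALSO-X# each have a best convex improvement under A2, and neither comparison needs unique lower-level solutions. The two improvements coincide with ALSO-X# when $q=\infty$ and must differ when $q<\infty$. The optimality theorem concerns methods with one fixed lower-level rule, and it does not cover iterative schemes such as ALSO-X+ [7] or those of [3, 11]. Optimal losses for unequal norms and a computational evaluation are left for future work.

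## References

[1] S. Ahmed, J. Luedtke, Y. Song, W. Xie. Nonanticipative duality, relaxations, and formulations for chance-constrained stochastic programs. *Mathematical Programming* 162, 2017.

[2] J. Blanchet, K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research* 44, 2019.

[3] R. Chen, N. Jiang. Tightening CVaR approximations via scenario-wise scaling for chance-constrained programming. arXiv:2603.27957, 2026.

[4] Z. Chen, D. Kuhn, W. Wiesemann. On approximations of data-driven chance constrained programs over Wasserstein balls. *Operations Research Letters* 51, 2023.

[5] Z. Chen, D. Kuhn, W. Wiesemann. Data-driven chance constrained programs over Wasserstein balls. *Operations Research* 72, 2024.

[6] R. Gao, A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Mathematics of Operations Research* 48, 2023.

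[7] N. Jiang, W. Xie. ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs. *Operations Research* 70, 2022.

[8] N. Jiang, W. Xie. ALSO-X#: Better convex approximations for distributionally robust chance constrained programs. *Mathematical Programming*, pp. 575–638, 2025. Numbering follows arXiv:2302.01737 (February 2023).

[9] A. Nemirovski, A. Shapiro. Convex approximations of chance constrained programs. *SIAM Journal on Optimization* 17, 2007.

[10] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk* 2, 2000.

[11] Y. Wang, N. Jiang, H. Shen. On sequential convex approximations of Wasserstein distributionally robust chance constrained programs. arXiv:2611.41199, 2026.

[12] W. Xie. On distributionally robust chance constrained programs with Wasserstein distance. *Mathematical Programming* 186, 2021.

## Appendix A: Proofs

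### A.1 Proof of Lemma 1

If $q=\infty$, then $z$ is the maximum of $g(\boldsymbol x,\cdot)$ over the ball of radius $\theta$ around $\tilde{\boldsymbol\zeta}$. Moving every point to a maximizer gives (i) and

$$
\sup_{\mathbb P\in\mathcal P_q}T_{g(\boldsymbol x,\tilde{\boldsymbol\xi})}(\alpha)=f_p(\alpha),\qquad0<\alpha\le1. \tag{16}
$$

Now let $q<\infty$ and $r=\|\boldsymbol a_1(\boldsymbol x)\|_*$. If $r=0$, then $g(\boldsymbol x,\cdot)$ is constant, and (i) and (16) are immediate. Assume $r>0$. By A2, the largest increase in $g$ from a move of length $\delta$ is exactly $r\delta$.

If $J_z(\varepsilon)<u^q$, then $J_z(\alpha)<u^q$ for some $\alpha>\varepsilon$. Moving each point of a top $\alpha$-set by slightly more than $z_-/r$ stays within the budget and makes the violation probability at least $\alpha$. If $J_z(\varepsilon)\ge u^q$, then $Q_z(\varepsilon)<0$, so $J_z(\alpha)>u^q$ for every $\alpha>\varepsilon$. A violation probability $\alpha>\varepsilon$ would then require $\mathbb E\|\tilde{\boldsymbol\xi}-\tilde{\boldsymbol\zeta}\|^q\ge J_z(\alpha)/r^q>\theta^q$. This proves (i).

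Hölder's inequality gives "$\le$" in (16), and moving a top $\alpha$-set by $\theta\alpha^{-1/q}$ gives equality.

For every $q$, (16) yields $H=H_0$ and the form of the CVaR constraint. Applying it to $g-\beta$ and using Lagrangian duality,

$$
C=\min_{\beta\le0}\max_{\alpha\in[0,1]}\{f_p(\alpha)+\beta(\varepsilon-\alpha)\}=H_\varepsilon(p).
$$

This proves (ii).

For (iii), let $q<\infty$. A pair in $\mathcal F$ has $u^q\le J_z(\varepsilon)\le\varepsilon(-Q_z(\varepsilon))^q$, so $Q_z(\varepsilon)\le-\rho u$. Conversely, if $f_p(\varepsilon)\le0$, then $Q_z(\varepsilon)\le T_z(\varepsilon)/\varepsilon\le0$, and Hölder's inequality gives

$$
\varepsilon^{1-1/q}J_z(\varepsilon)^{1/q}\ge-T_z(\varepsilon)\ge\varepsilon^{1-1/q}u.
$$

Hence $p\in\mathcal F$. For $q=\infty$, only the inequality $Q_z(\varepsilon)\le T_z(\varepsilon)/\varepsilon$ is needed. ∎

### A.2 Proof of Proposition 1

Let $w\in\mathcal W$ have $\mathbb Ew\ge\alpha_q$, and let $\phi_w(\nu,s)$ be the expression minimized in (10). We have $\phi_w(0,\rho)\le B:=\kappa\rho^{1-q}+\rho$. Hence $s$ may be restricted to $[(\kappa/B)^{1/(q-1)},\,B/\alpha_q]$.

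Put $\delta=(\eta/2)^{q/(q-1)}<\varepsilon$. The function $e(\nu,s)$ is nondecreasing in $\nu$ and at most $(\varepsilon-\nu)^{-1/q}$, and $W_w$ is $1$-Lipschitz. For $\nu>\varepsilon-\delta$ we therefore have

$$
\phi_w(\varepsilon-\delta,s)\le\phi_w(\nu,s)+\delta^{1-1/q}=\phi_w(\nu,s)+\eta/2.
$$

So restricting $\nu$ to $[0,\varepsilon-\delta]$ costs at most $\eta/2$. On the resulting rectangle, the formula

$$
s+e(\nu,s)=\max\Big\{s^q,\frac{1-\nu s^q}{\varepsilon-\nu}\Big\}^{1/q}
$$

shows that $\phi_w$ has a Lipschitz constant polynomial in $1/\varepsilon$ and $1/\eta$, uniformly in $w$. Thus a grid $G$ of polynomial size gives $\psi_G(w):=\min_G\phi_w\in[\psi(w),\psi(w)+\eta]$. Define

$$
R_\eta(z,u)=\max\Big\{H_{\alpha_q}(z,u),\ \sup_{w\in\mathcal W,\ \mathbb Ew\ge\alpha_q}\big\{\mathbb E[wz]+u(\psi_G(w)-\eta)\big\}\Big\}.
$$

Then $\max\{H_{\alpha_q},R-\eta u\}\le R_\eta\le R$, so $R_\eta$ is better than $H$ by the third remark on Theorem 1. It is convex in $\boldsymbol x$ because $\psi_G(w)\ge\alpha_q^{1-1/q}\ge\eta$.

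Replacing $w$ by $\mathbb E[w\mid\tilde{\boldsymbol\zeta}]$ preserves $\mathbb Ew$ and $\mathbb E[wz]$ and does not increase $T_w$. Hence $w$ may be taken to be a vector with $N$ entries. Since $T_w(\nu)=\min_y\{\nu y+\mathbb E(w-y)_+\}$, the supremum is a linear program with $O(N|G|)$ variables and constraints. Dualizing it turns the lower-level problem into a single minimization. ∎

### A.3 Proof of Lemma 4

For $p\in\mathcal V$, define

$$
\Phi(p)=\inf\Big\{\sum_{i=1}^kK(p_i)_+:\ k\ge1,\ p=\sum_{i=1}^kp_i,\ p_i\in\mathcal V\cap\mathcal F\Big\}.
$$

It suffices to show that $\Phi(p')\le L(p')$. Indeed, we can then write $p'=\sum_ip_i$ with $\sum_iK(p_i)_+<h$ and choose weights $\lambda_i>K(p_i)_+/h$ that sum to one. The required combination is $p'=\sum_i\lambda_i(p_i/\lambda_i)$.

**Step I: a supporting functional.** Let $o=(-(2/\varepsilon)^{1/q},1)$ if $q<\infty$, and $o=(0,0)$ if $q=\infty$. By (5),

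$$
(y,0)+\eta o\in\mathcal V\cap\mathcal F\quad\text{if $y$ takes finitely many values, }\mathbb P\{y>0\}\le\varepsilon/2,\text{ and }\eta>0. \tag{17}
$$

Every pair in $\mathcal V$ has the form $(y,0)+\eta o$ for some finitely valued $y$ and some $\eta>0$. Partition $\Omega$ into events $B_1,\dots,B_k$ of probability at most $\varepsilon/2$. The pair is then the sum of the feasible pairs $(y\mathbf 1_{B_i},0)+(\eta/k)o$. Thus $\Phi$ is finite, and it is sublinear by construction.

The point $p'$ lies in the algebraic interior of $\mathcal V$ within its linear span. The Hahn–Banach theorem gives a linear functional $\ell$ on this span with $\ell\le\Phi$ on $\mathcal V$ and $\ell(p')=\Phi(p')$. In particular,

$$
\ell\le K_+\quad\text{on }\mathcal V\cap\mathcal F. \tag{18}
$$

Letting $\eta\downarrow0$ in (17) gives

$$
\ell(y,0)\le K(y,0)_+\le\mathbb Ey_+\quad\text{whenever }\mathbb P\{y>0\}\le\varepsilon/2. \tag{19}
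$$

Taking $y=\pm\mathbf 1_A$ shows that $0\le\ell(\mathbf 1_A,0)\le\mathbb P(A)$ when $\mathbb P(A)\le\varepsilon/2$. By additivity this holds for every event, so $A\mapsto\ell(\mathbf 1_A,0)$ is a measure dominated by $\mathbb P$. The Radon–Nikodym theorem yields

$$
\ell(z,u)=\mathbb E[wz]+\gamma u
$$

for some $w\in\mathcal W$ and $\gamma\in\mathbb R$, where we take $\gamma=0$ if $q=\infty$. It remains to prove $\ell(p')\le L(p')$.

**Step II: $(K,L)=(C,S)$.** For $q<\infty$, apply (18) to the feasible pair $(-\rho,1)$, at which $C=0$. This gives $\gamma\le\rho\,\mathbb Ew$, which also holds for $q=\infty$.

If $\mathbb P(A)\le\varepsilon/2$, the variable $y=\mathbf 1_A-\mathbb P(A)/\varepsilon$ has $C(y,0)=0$. By (19), $\mathbb E[w\mathbf 1_A]\le\mathbb P(A)\,\mathbb Ew/\varepsilon$. Hence $w\le\lambda:=\min\{1,\mathbb Ew/\varepsilon\}$ almost surely. Either $w=0$, or $w/\lambda$ belongs to $\mathcal W$ and has mean at least $\varepsilon$. Writing $p'=(z',u')$ and using $S(p')>0$, we obtain

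$$
\ell(p')\le\mathbb E[w(z'+\rho u')]\le\lambda S(p')\le S(p').
$$

**Step III: $(K,L)=(H,R)$.** Since $H(p')\le R(p')$, it is enough to prove $\ell\le\max\{H,R\}$ on $\mathcal V$. For $q=\infty$ we have $\ell\le H$ directly. Two cases remain.

*Case 1: $1<q<\infty$.* Given $\nu$ and $s$, let $z=-s$ on a top $\nu$-set of $w$, and $z=-s-e(\nu,s)$ elsewhere. Then $(z,1)\in\mathcal F$, and $H(z,1)\le\kappa s^{1-q}$ by (9). Inequality (18) gives

$$
\gamma\le\kappa s^{1-q}+s\,\mathbb Ew+e(\nu,s)W_w(\nu).
$$

Thus $\gamma\le\psi(w)$, and $\ell\le R$ if $\mathbb Ew\ge\alpha_q$.

If $0<\mathbb Ew<\alpha_q$, take $s=(1-1/q)(\mathbb Ew)^{-1/q}>s_q$. Then $\varepsilon s^q\ge1$, so $e(0,s)=0$ and $\psi(w)\le(\mathbb Ew)^{1-1/q}$ by (8). The same bound holds for $\mathbb Ew=0$, by letting $s\to\infty$. In both situations $\ell\le H$.

*Case 2: $q=1$.* For $0\le\nu<\varepsilon$, let $z=0$ on a top $\nu$-set of $w$, and $z=-1/(\varepsilon-\nu)$ elsewhere. Then $(z,1)\in\mathcal F$ and $H(z,1)=1$. With $\lambda=\gamma-1$, inequality (18) becomes

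$$
\lambda(\varepsilon-\nu)\le W_w(\nu). \tag{20}
$$

In particular, $\lambda\le\mathbb Ew/\varepsilon$. If $\lambda\le0$, then $\ell\le H$. If $\mathbb Ew\ge\varepsilon$, then $\ell\le S+u=R$.

Otherwise $0<\lambda<1$. Put $w'=\min\{w,\lambda\}/\lambda$ and $w''=(w-\lambda)_+/(1-\lambda)$, both of which lie in $\mathcal W$. Let $\nu=\mathbb P\{w>\lambda\}$. Then $\mathbb Ew'=\nu+W_w(\nu)/\lambda\ge\varepsilon$: this is trivial if $\nu\ge\varepsilon$ and follows from (20) otherwise. Consequently,

$$
\ell(z,u)=\lambda\big(\mathbb E[w'z]+2u\big)+(1-\lambda)\big(\mathbb E[w''z]+u\big)\le\lambda R(z,u)+(1-\lambda)H(z,u).\qquad∎
$$

### A.4 Proof of Lemma 5

Write $p=(z,u)$. There are two cases.

**Case 1: $L=S$, or $q\in\{1,\infty\}$.** Here $L=S+\sigma u$ for a constant $\sigma\in\{0,1\}$, and $S(p)=T_z(\varepsilon)+\varepsilon\rho u$ by Lemma 3. For $\alpha\in(\varepsilon,1)$, take a top $\alpha$-set $A$ of $z$ and define

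$$
\ell(y,v)=\mathbb E[(y+\rho v)\mathbf 1_A]+\sigma v.
$$

Then $\ell\le L$, and $\ell(p)>h$ when $\alpha$ is close to $\varepsilon$.

Let $u_0=1$ if $q<\infty$ and $u_0=0$ otherwise, and let $z_0=\mathbf 1_A-\rho u_0\mathbf 1_{A^c}$. The pair $p_0=(z_0,u_0)$ is infeasible because $\mathbb P(A)>\varepsilon$. Moreover,

$$
L(p_0)\le\mathbb E(z_0+\rho u_0)_++\sigma u_0=\ell(p_0),
$$

so equality holds.

**Case 2: $L=R$ and $1<q<\infty$.** We first show that $R(p)\le H_{\alpha_q}(p)$. Let $\beta=Q_z(\alpha_q)+s_qu$ be the right derivative of $f_p$ at $\alpha_q$. If $\beta\ge0$, then $R(p)\le H(p)=H_{\alpha_q}(p)$.

If $\beta<0$, the pair $(z-\beta,u)$ is feasible by (12). Its function $f$ has right derivative zero at $\alpha_q$, so $H(z-\beta,u)=f_p(\alpha_q)-\beta\alpha_q$. For $w\in\mathcal W$ with $\mathbb Ew\ge\alpha_q$, inequality (13) gives

$$
\mathbb E[wz]+u\psi(w)\le\beta\,\mathbb Ew+f_p(\alpha_q)-\beta\alpha_q\le f_p(\alpha_q).
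$$

So $R(p)\le H_{\alpha_q}(p)$ here as well.

By Lemma 1(iii), $f_p$ is nonincreasing on $[\varepsilon,1]$. Since $f_p$ is continuous and $H_{\alpha_q}(p)>h$, there is an $\alpha\in(\alpha_q,\varepsilon)$ with $f_p(\alpha)>h$. Take a top $\alpha$-set $A$ of $z$ and define

$$
\ell(y,v)=\mathbb E[y\mathbf 1_A]+v\alpha^{1-1/q}.
$$

Then $\ell\le H_{\alpha_q}\le R$ and $\ell(p)>h$.

Put $s=(1-1/q)\alpha^{-1/q}<s_q$, $e=e(\alpha,s)$, $z_0=-(s+e)\mathbf 1_{A^c}$ and $p_0=(z_0,1)$. This pair is infeasible, because

$$
J_{z_0}(\varepsilon)=(\varepsilon-\alpha)(s+e)^q=\max\{(\varepsilon-\alpha)s^q,\ 1-\alpha s^q\}<1.
$$

Finally, every $w\in\mathcal W$ has $W_w(\alpha)\le\mathbb E[w\mathbf 1_{A^c}]$. Evaluating (10) at $(\alpha,s)$ and using (8),

$$
\mathbb E[wz_0]+\psi(w)\le\kappa s^{1-q}+s\,\mathbb E[w\mathbf 1_A]\le\kappa s^{1-q}+s\alpha=\alpha^{1-1/q}=\ell(p_0).
$$

Hence $R(p_0)=\ell(p_0)$. ∎
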